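# A short proof of the Delourme–Halpern theorem on complex homographic best approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delourme and Halpern analysed the min-max problem for the best complex Robin parameter in the two-subdomain Schwarz algorithm for $-\Delta+\eta$, $\eta\notin(-\infty,0]$, with bounded frequencies when there is no overlap. We give a short, self-contained proof of their four main results: well-posedness with equioscillation, the alternation property, the formulas without overlap, and the asymptotic formulas for small overlap. The proof uses a tangent to a disc, the factorization of a quartic, and two test frequencies. Without overlap, it also shows that the geometric mean of the endpoints of the frequency curve is optimal whenever their arguments differ by at most $\pi/3$.

MSC: 30E10; 41A50; 65N55; 90C47.

Keywords: Complex best approximation; Alternation; Optimized Schwarz algorithms.

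## 1 Introduction

Robin transmission conditions were brought into the Schwarz algorithm by P.-L. Lions [8]. The speed of the resulting method depends strongly on the Robin coefficient $\ell$, see [4]. For the operator $-\Delta+\eta$ and two half-spaces overlapping on a width $L\ge0$, the frequency $k$ is damped by the factor

$$\delta_L(\ell,k)=\left|\frac{\omega(k)-\ell}{\omega(k)+\ell}\,e^{-L\omega(k)}\right|,\qquad \omega(k)=\sqrt{k^2+\eta}.\tag{1.1}$$

One therefore looks for $(\ell_L^*,\delta_L^*)$ such that

$$\delta_L^*=\sup_{k\in K}\delta_L(\ell_L^*,k)=\inf_{\ell\in\mathbb C}\,\sup_{k\in K}\delta_L(\ell,k),\qquad K=[k_{\min},k_{\max}]\cap\mathbb R.\tag{1.2}$$

We assume throughout that

$$\eta\in\mathbb C\setminus(-\infty,0],\qquad 0\le k_{\min}<k_{\max}\le+\infty,\qquad k_{\max}<+\infty\ \text{ if } L=0.$$

Conjugating $\eta$ conjugates the solution, so we take $\operatorname{Im}\eta=2\mu\ge0$. We write $\omega_{\min},\omega_{\max}$ for $\omega(k_{\min}),\omega(k_{\max})$, and $\theta_{\min},\theta_{\max}$ for their arguments. All implied constants depend only on $\eta$ and $k_{\min}$.

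In linear Chebyshev approximation, a best approximation is characterized by a convex hull condition at the extremal points of the error (Kolmogorov [7], Rivlin and Shapiro [9]). For the nonlinear problem (1.2), Delourme and Halpern [3] obtained four results. We state them in the slightly stronger form proved here.

**1.A Well-posedness and equioscillation.** *Problem (1.2) has a unique solution, and $\delta_L(\ell_L^*,k)=\delta_L^*$ for at least two distinct $k\in K$.*

**1.B Alternation.** *Let $\hat\ell\in\mathbb C$. Suppose that $k_1,k_2\in K$ alternate, which means that for some $p>0$*

$$\delta_L(\hat\ell,k_1)=\delta_L(\hat\ell,k_2)=\sup_{k\in K}\delta_L(\hat\ell,k)<\infty,\qquad \nabla_\ell\delta_L(\hat\ell,k_2)+p\,\nabla_\ell\delta_L(\hat\ell,k_1)=0.$$

*Then $\hat\ell=\ell_L^*$.*

**1.C Formulas without overlap.** *Let $L=0$.*

1. *If $\theta_{\min}-\theta_{\max}\le\frac\pi3$, and in particular for every finite $k_{\max}$ if $\theta_{\min}\le\frac\pi3$, then*
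$$\ell_0^*=\sqrt{\omega_{\min}\omega_{\max}},\qquad \delta_0^*=\left|\frac{\sqrt{\omega_{\max}}-\sqrt{\omega_{\min}}}{\sqrt{\omega_{\max}}+\sqrt{\omega_{\min}}}\right|.\tag{1.3}$$
2. *If $\theta_{\min}\ge\frac\pi3$, put $r=(4\mu/\sqrt3)^{1/2}$. As $k_{\max}\to\infty$,*
$$\ell_0^*=\sqrt{r\,\omega_{\max}}\;e^{i\pi/6}\big(1+\mathcal O(k_{\max}^{-1})\big),\qquad \delta_0^*=1-\sqrt{3r/k_{\max}}+\mathcal O(k_{\max}^{-1}).\tag{1.4}$$

**1.D Formulas with overlap.** *There are $L_0,C>0$ such that, for $0<L\le L_0$ and $CL^{-2/3}\le k_{\max}\le+\infty$, the solution does not depend on $k_{\max}$ and satisfies*

$$\ell_L^*=\begin{cases}\Big(\dfrac{|\omega_{\min}|^2\cos(\theta_{\min}/2)}{2L}\Big)^{1/3}e^{i\theta_{\min}/2}+\mathcal O(1)&\text{if }\theta_{\min}\le\frac\pi3,\\[2mm] (\mu/L)^{1/3}e^{i\pi/6}+\mathcal O(1)&\text{if }\theta_{\min}>\frac\pi3,\end{cases}\tag{1.5}$$

$$\delta_L^*=1-2\sqrt{2L\operatorname{Re}\ell_L^*}+\mathcal O(L^{2/3}).\tag{1.6}$$

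We also locate the alternation points, as is done in [3]; see Theorem 3.2 and Proposition 3.4.

The only earlier proof we know is that of [3], which follows the programme of Bennequin, Gander, Gouarin and Halpern [1, 2]. It locates all critical frequencies by perturbation analysis. It constructs an equioscillating parameter, using a winding number in one case and a Lagrange multiplier in another. It then proves strict local minimality by a second order expansion, and deduces global minimality from convexity. We replace these steps by three observations.

- The relevant sublevel sets in $\ell$ are discs, so the first order condition already implies global optimality and uniqueness.
- For $L=0$, checking a candidate amounts to finding the sign of a quartic, two of whose roots are known.
- For small $L>0$, the inequalities at two explicit frequencies confine the rescaled optimum to a thin cap of a disc. The optimum need not be constructed.

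Several ingredients are borrowed. The Apollonius discs and their convexity are used in [1, 2, 3], and Apollonius circles were applied to the unweighted problem by Hadjidimos and Tzoumas [5]. The descent argument of Section 2 is Kolmogorov's. Optimality conditions of this type for the complex Zolotarev problem were given by Istace and Thiran [6]. The function $V$ below, the reflection into the first quadrant and the candidate parameters come from [3]. No result of these papers is assumed.

Section 2 proves 1.A, and Section 3 proves 1.B, 1.C and 1.D in turn.

## 2 Well-posedness of the best approximation problem

### 2.1 Notations

Write $\omega(k)=x+iy$. Then $xy=\mu$ and $x^2-y^2=k^2+\operatorname{Re}\eta$, so $x>0$ increases with $k$. We parametrize $\Gamma=\omega(K)$ by $x$:

$$\omega=x+i\mu/x,\qquad x_{\min}\le x\le x_{\max}.$$

The argument $\theta\in[0,\frac\pi2)$ of $\omega$ is nonincreasing in $x$. A point $\omega_j\in\Gamma$ has coordinates $x_j,y_j$ and argument $\theta_j$. We regard $\delta_L$ as a function of $(\ell,\omega)$. Expanding $|\omega\pm\ell|^2$ gives

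$$-\log\delta_L(\ell,\omega)=Lx+\operatorname{artanh}c(\ell,\omega),\qquad c(\ell,\omega)=\frac{2\operatorname{Re}(\ell\bar\omega)}{|\ell|^2+|\omega|^2}.\tag{2.1}$$

For $\ell\ne\pm\omega$, identifying $\mathbb R^2$ with $\mathbb C$,

$$\nabla_\ell\log\delta_L(\ell,\omega)=2\,\overline{V(\ell,\omega)},\qquad V(\ell,\omega)=\frac{\omega}{\ell^2-\omega^2}\ne0.\tag{2.2}$$

Define

$$h_L(\ell)=\sup_{\omega\in\Gamma}\delta_L(\ell,\omega)>0,\qquad E(\ell)=\{\omega\in\Gamma:\delta_L(\ell,\omega)=h_L(\ell)\},$$

$$\mathcal P=\{\ell\in\mathbb C:\ c(\ell,\omega)>0\text{ for all }\omega\in\Gamma\}.$$

If $\Gamma$ is unbounded then $L>0$, and $\delta_L(\ell,\omega)\to0$ as $\omega\to\infty$, uniformly for bounded $\ell$. Hence, whenever $h_L(\ell)<\infty$, the set $E(\ell)$ is compact and nonempty, and it does not contain $\pm\ell$.

### 2.2 A criterion for optimality

**Theorem 2.1.**

1. *The function $h_L$ attains its minimum over $\mathbb C$ at a point of $\mathcal P$ in the closed first quadrant.*
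2. *Every minimum point $\ell$ satisfies*
$$0\in\operatorname{conv}\{V(\ell,\omega):\omega\in E(\ell)\}.\tag{2.3}$$
3. *If $\ell\in\mathcal P$ satisfies (2.3), then $h_L(\ell')>h_L(\ell)$ for all $\ell'\in\mathbb C\setminus\{\ell\}$.*

*Proof.* 1. As a supremum of continuous functions with values in $[0,+\infty]$, $h_L$ is lower semicontinuous. Since $h_L\ge\delta_L(\cdot,\omega_{\min})$, $1\in\mathcal P$ and $E(1)\neq\emptyset$,

$$\liminf_{\ell\to\infty}h_L(\ell)\ge e^{-Lx_{\min}}>h_L(1).$$

So there is a minimum point $\ell=a+ib$, and $c(\ell,\omega_{\min})>0$. Replacing $a,b$ by $|a|,|b|$ does not decrease $c$, so we may take $a,b\ge0$. Then $\operatorname{Re}(\ell\bar\omega)=ax+b\mu/x$ is positive at $x_{\min}$, hence for all $x>0$.

2. If (2.3) fails, a line strictly separates $0$ from the compact convex hull: there is $\xi\in\mathbb C$ with $\operatorname{Re}(\xi V(\ell,\omega))<0$ on $E(\ell)$. By compactness, $\operatorname{Re}(\xi V(\ell+t\xi,\omega))<0$ for all small $t\geq0$ and all $\omega$ in an open neighbourhood $U$ of $E(\ell)$ in $\Gamma$. By (2.2), for small $t>0$,

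$$\delta_L(\ell+t\xi,\omega)<h_L(\ell)\quad\text{on }U.$$

The same holds on $\Gamma\setminus U$, because $\sup_{\Gamma\setminus U}\delta_L(\ell,\cdot)<h_L(\ell)$ and $\delta_L(\ell+t\xi,\cdot)\to\delta_L(\ell,\cdot)$ uniformly. Thus $h_L(\ell+t\xi)<h_L(\ell)$, a contradiction.

3. Let $\ell'\ne\ell$. By (2.3), some $\omega\in E(\ell)$ satisfies $\operatorname{Re}\big((\ell'-\ell)V(\ell,\omega)\big)\ge0$. Put $c_0=c(\ell,\omega)\in(0,1)$. By (2.1),

$$D=\{z:\delta_L(z,\omega)\le h_L(\ell)\}=\{z:|z-\omega/c_0|^2\le|\omega|^2(c_0^{-2}-1)\}.$$

This is a disc with $\ell$ on its boundary, and by (2.2) the outer normal at $\ell$ is $\overline{V(\ell,\omega)}$. So $\ell'$ lies on or beyond the tangent at $\ell$. Hence $\ell'\notin D$, that is, $\delta_L(\ell',\omega)>h_L(\ell)$. ∎

*Proof of 1.A.* The minimum point given by item 1 satisfies (2.3) by item 2, and is unique by item 3. Since $V\ne0$, condition (2.3) requires at least two points in $E(\ell_L^*)$. ∎

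## 3 Determination of the optimal parameter

### 3.1 Alternation

For $\hat\ell\in\mathcal P$, property 1.B is a special case of Theorem 2.1.3. This covers the sector $\theta_{\max}\le\operatorname{Arg}\hat\ell\le\theta_{\min}$ treated in [3, Theorem 3.1], and it is all that 1.C and 1.D require. To obtain 1.B for every $\hat\ell\in\mathbb C$, we show that alternation cannot occur outside $\mathcal P$.

*Proof of 1.B.* Put $\omega_j=\omega(k_j)$. By (2.2), $V(\hat\ell,\omega_2)+pV(\hat\ell,\omega_1)=0$. Thus $\omega_1\ne\omega_2$, and by symmetry we may assume $x_1<x_2$. Clearing denominators,

$$\hat\ell^{\,2}=\omega_1\omega_2N'/N,\qquad N=\omega_2+p\omega_1,\quad N'=\omega_1+p\omega_2.$$

The arguments $\psi,\psi'$ of $N,N'$ lie in $[\theta_2,\theta_1]$. Hence $\hat\ell=\pm\ell$, where

$$\operatorname{Arg}\ell=\tfrac12(\theta_1+\theta_2+\psi'-\psi)\in[\theta_2,\theta_1].$$

As $\ell\in\mathcal P$, it remains to exclude $\hat\ell=-\ell$.

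Since $d\omega/dx=\bar\omega/x$, we have $\partial_x\log\delta_0(\ell,\omega)=\operatorname{Re}\frac{2\ell\bar\omega}{x(\omega^2-\ell^2)}$. With $d=\omega_2^2-\omega_1^2=k_2^2-k_1^2>0$,

$$N(\omega_1^2-\ell^2)=-pd\,\omega_1,\qquad N(\omega_2^2-\ell^2)=d\,\omega_2.$$

Therefore, with $\kappa=2|\ell N|/d$,

$$\partial_x\log\delta_0(\ell,\omega_1)=-\frac{\kappa\cos\beta_1}{px_1},\qquad \partial_x\log\delta_0(\ell,\omega_2)=\frac{\kappa\cos\beta_2}{x_2},\tag{3.1}$$

where

$$\beta_1=\tfrac12(3\theta_1-\theta_2-\psi-\psi'),\qquad\beta_2=\tfrac12(\theta_1-3\theta_2+\psi+\psi').$$

Both angles lie in $[0,\frac32(\theta_1-\theta_2)]$, and $\beta_1+\beta_2=2(\theta_1-\theta_2)<\pi$.

Suppose $\hat\ell=-\ell$. Then $\log\delta_L(\hat\ell,\omega)=-\log\delta_0(\ell,\omega)-Lx$ is maximal at $x_1$ and $x_2$. Its derivative is nonpositive at $x_1$ and nonnegative at $x_2$, so

$$\frac{\cos\beta_1}{px_1}\le\frac L\kappa\le-\frac{\cos\beta_2}{x_2}.$$

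Hence $\beta_2\ge\frac\pi2$. Then $\beta_1<\pi-\beta_2$ gives $\cos\beta_1>-\cos\beta_2\ge0$, which forces $px_1>x_2$ and so $y_1\le py_2$. Consequently

$$\tan\psi'=\frac{y_1+py_2}{x_1+px_2}\le2\tan\theta_2,$$

and $\psi'\le2\theta_2$. With $\psi\le\theta_1$ this yields $\beta_2\le\theta_1-\frac12\theta_2<\frac\pi2$, a contradiction. ∎

*Notation.* Both remaining results involve the point

$$w=\omega_{\min}\ \text{ if }\theta_{\min}\le\tfrac\pi3,\qquad w=re^{i\pi/3}\ \text{ if }\theta_{\min}\ge\tfrac\pi3,$$

with $r$ as in 1.C. It lies on the curve $xy=\mu$, has argument $\vartheta=\min(\theta_{\min},\frac\pi3)$, and belongs to $\Gamma$ for large $k_{\max}$.

### 3.2 The non-overlapping case

**Lemma 3.1.** *Let $L=0$ and $\omega_1,\omega_2\in\Gamma$ with $x_1<x_2$. Put $\ell=\sqrt{\omega_1\omega_2}$ and*

$$R(x)=x^2-\sigma x+y_1y_2,\qquad\sigma=\frac{|\omega_1\omega_2|-x_1x_2-y_1y_2}{x_1+x_2}.$$

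*If $(x-x_1)(x-x_2)R(x)\le0$ on $[x_{\min},x_{\max}]$, then $\omega_1$ and $\omega_2$ alternate, and*

$$\ell_0^*=\sqrt{\omega_1\omega_2},\qquad\delta_0^*=\left|\frac{\sqrt{\omega_2}-\sqrt{\omega_1}}{\sqrt{\omega_2}+\sqrt{\omega_1}}\right|.\tag{3.2}$$

*In any case, $x_1$ is a stationary point of $x\mapsto\delta_0(\ell,\omega)$ if and only if $R(x_1)=0$.*

*Proof.* We have $\ell\in\mathcal P$. At both $\omega_j$, $\delta_0(\ell,\cdot)$ equals the quotient in (3.2). Let $c_0\in(0,1)$ be the common value of $c(\ell,\omega_j)$, and set

$$P(x)=x^2\big(|\ell|^2+|\omega|^2\big)\Big(1-\frac{c(\ell,\omega)}{c_0}\Big)=x^4-\frac{2\operatorname{Re}\ell}{c_0}x^3+|\omega_1\omega_2|\,x^2-\frac{2\mu\operatorname{Im}\ell}{c_0}x+\mu^2.$$

This quartic vanishes at $x_1$ and $x_2$. Comparing the coefficients of $1$ and $x^2$ gives

$$P(x)=(x-x_1)(x-x_2)R(x).$$

Stationarity at $x_1$ means $P'(x_1)=0$, that is, $R(x_1)=0$. If $P\le0$ on $[x_{\min},x_{\max}]$, then $\omega_1,\omega_2\in E(\ell)$. Since

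$$V(\ell,\omega_1)=\frac1{\omega_2-\omega_1}=-V(\ell,\omega_2),$$

Theorem 2.1.3 applies. ∎

**Theorem 3.2.** *Let $L=0$ and $\omega_2=\omega_{\max}$.*

1. *If $\theta_{\min}-\theta_{\max}\le\frac\pi3$, then (3.2) holds with $\omega_1=\omega_{\min}$.*
2. *If $\theta_{\min}>\frac\pi3$ and $k_{\max}$ is large, exactly one $\omega_1\in\Gamma\setminus\{\omega_2\}$ is a stationary point of $\delta_0(\sqrt{\omega_1\omega_2},\cdot)$ along $\Gamma$. It satisfies (3.2), and $\omega_1=w+\mathcal O(k_{\max}^{-1})$.*

*In both cases $\omega_1$ and $\omega_2$ alternate.*

*Proof.* 1. We have $x_1x_2+y_1y_2=|\omega_1\omega_2|\cos(\theta_1-\theta_2)\ge\frac12|\omega_1\omega_2|$. Hence, for $x_1\le x\le x_2$,

$$\sigma(x_1+x_2)\le x_1x_2+y_1y_2<\Big(x+\frac{y_1y_2}x\Big)(x_1+x_2).$$

So $R>0$ on $[x_1,x_2]$, and Lemma 3.1 applies.

2. Uniformly for $x_1\in[x_{\min},\sqrt\mu]$, we have $y_1y_2=\mathcal O(k_{\max}^{-1})$ and $\sigma=|\omega_1|-x_1+\mathcal O(k_{\max}^{-1})$. Thus

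$$R(x_1)/x_1=2x_1-|\omega_1|+\mathcal O(k_{\max}^{-1}).$$

On this interval $|\omega_1|$ decreases, so $2x_1-|\omega_1|$ has derivative at least $2$. It vanishes at the interior point $\operatorname{Re}w$. The intermediate value theorem gives $\omega_1=w+\mathcal O(k_{\max}^{-1})$ with $R(x_1)=0$.

Now take any $\omega_1\in\Gamma\setminus\{\omega_2\}$ with $R(x_1)=0$. The other root of $R$ is

$$x_0=\frac{y_1y_2}{x_1}\le\frac{\mu^2}{x_{\min}^2x_{\max}},$$

which is less than $x_{\min}$ for large $k_{\max}$. Then $(x-x_0)(x-x_1)^2(x-x_2)\le0$ on $[x_{\min},x_{\max}]$, and Lemma 3.1 gives (3.2). In particular $\omega_1=(\ell_0^*)^2/\omega_2$ is unique. ∎

*Proof of 1.C.* Formula (1.3) is Theorem 3.2.1. For $\theta_{\min}\ge\frac\pi3$, (3.2) holds with $\omega_2=\omega_{\max}$ and $\omega_1=re^{i\pi/3}+\mathcal O(k_{\max}^{-1})$, by item 1 if $\theta_{\min}=\frac\pi3$ and by item 2 otherwise. Since $\omega_{\max}=k_{\max}+\mathcal O(k_{\max}^{-1})$ and $\delta_0^*=1-2\operatorname{Re}\sqrt{\omega_1/\omega_2}+\mathcal O(k_{\max}^{-1})$, we obtain (1.4). ∎

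*Remark 3.1.* In [3, Theorem 3.3], the borderline case $\theta_{\min}=\frac\pi3$ is grouped with item 2. It belongs to item 1: the alternation point is $\omega_{\min}$, which is not stationary because $R(x_{\min})>0$. The asymptotic formula (1.4) is unaffected.

### 3.3 The overlapping case

Define

$$\lambda_0=w+|w|=2|w|\cos\tfrac\vartheta2\;e^{i\vartheta/2},\qquad m=2(L\operatorname{Re}\lambda_0)^{1/3},\qquad\tilde\ell=\frac{\lambda_0}m,\qquad\tilde x=\frac m{2L}.$$

Then $L$ is a constant multiple of $m^3$, and

$$\tilde\ell=\Big(\frac{|w|^2\cos(\vartheta/2)}{2L}\Big)^{1/3}e^{i\vartheta/2},\qquad m=2\sqrt{2L\operatorname{Re}\tilde\ell},\qquad\tilde x=(\operatorname{Re}\lambda_0)^{1/3}L^{-2/3}.\tag{3.3}$$

So $\tilde\ell$ is the principal term of (1.5) in both cases. We take $C=4(\operatorname{Re}\lambda_0)^{1/3}$ and $k_{\max}\ge CL^{-2/3}$. For small $L$ this ensures $x_{\max}\ge3\tilde x$, and $\Gamma$ contains both $w$ and $\tilde\omega=\tilde x+i\mu/\tilde x$.

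**Lemma 3.3.** *For $\omega\in\Gamma$, $2\operatorname{Re}(\omega/\lambda_0)\ge1$, with equality only at $\omega=w$.*

*Proof.* Equality at $w$ follows from the polar form of $\lambda_0$. The left side is a positive multiple of $x+\frac\mu x\tan\frac\vartheta2$, whose derivative is $1-\tan\theta\tan\frac\vartheta2$. If $\vartheta<\frac\pi3$, then $w$ is the left endpoint of $\Gamma$ and the derivative is positive on $\Gamma$. If $\vartheta=\frac\pi3$, the derivative has the sign of $\frac\pi3-\theta$, so it changes from negative to positive at $w$. ∎

For $\ell\in\mathcal P$ and $\omega\in\Gamma$, let $z$ be whichever of $\omega/\ell$ and $\ell/\omega$ has modulus at most $1$, and put $s=2\operatorname{Re}z$. Then

$$s=\min\Big(2\operatorname{Re}\frac\omega\ell,\ 2\operatorname{Re}\frac\ell\omega\Big),\qquad c(\ell,\omega)=\frac s{1+|z|^2}\in\Big[\frac s2,\,s\Big].\tag{3.4}$$

*Proof of 1.D.* Put $m^*=-\log\delta_L^*$.

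**Step 1: the candidate $\tilde\ell$ gives $m^*\ge m-\mathcal O(m^3)$.** Take $\ell=\tilde\ell$ and any $\omega\in\Gamma$. By Lemma 3.3, $2\operatorname{Re}(\omega/\tilde\ell)\ge m$. Next, let $X=|\omega|^2/x=x+\mathcal O(1)$. The arithmetic-geometric mean inequality and (3.3) give

$$Lx+2\operatorname{Re}\frac{\tilde\ell}\omega\ \ge\ LX+\frac{2\operatorname{Re}\tilde\ell}X-\mathcal O(L)\ \ge\ m-\mathcal O(m^3).$$

Hence $Lx+s\ge m-\mathcal O(m^3)$. If $s\ge2m$, then $c\ge m$. If $s\le2m$, then $|z|=\mathcal O(m)$ because $|\operatorname{Arg}z|\le\theta_{\min}<\frac\pi2$, and so $c=s-\mathcal O(m^3)$. In both cases $Lx+c\ge m-\mathcal O(m^3)$, uniformly on $\Gamma$. The claim follows from (2.1), since $\operatorname{artanh}c\ge c$.

**Step 2: two frequencies locate $\ell_L^*$.** Take $\ell=\ell_L^*\in\mathcal P$ and put $\lambda=m\ell$. By (2.1) and (3.4),

$$s\ge\tanh(m^*-Lx)\quad\text{on }\Gamma.\tag{3.5}$$

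At $\omega=w$, (3.5) and Step 1 give $2\operatorname{Re}(w/\lambda)\ge1-\mathcal O(m^2)$, that is, $(1-\mathcal O(m^2))|\lambda|^2\le2\operatorname{Re}(\lambda\bar w)$. So $\lambda$ is bounded and

$$|\lambda-w|\le|w|+\mathcal O(m^2).\tag{3.6}$$

At $\omega=\tilde\omega$ we have $\tilde\omega=\tilde x(1+\mathcal O(m^4))$, $L\tilde x=m/2$ and $m^2\tilde x=4\operatorname{Re}\lambda_0$. So (3.5) gives

$$\tanh\Big(m^*-\frac m2\Big)\le2\operatorname{Re}\frac\ell{\tilde\omega}=\frac m2\,\frac{\operatorname{Re}\lambda}{\operatorname{Re}\lambda_0}+\mathcal O(m^5).\tag{3.7}$$

By Step 1, $\operatorname{Re}\lambda\ge\operatorname{Re}\lambda_0-\mathcal O(m^2)$, or equivalently

$$\operatorname{Re}(\lambda-w)\ge|w|-\mathcal O(m^2).\tag{3.8}$$

Inequalities (3.6) and (3.8) place $\lambda$ in a thin cap of a disc. They imply $\operatorname{Re}\lambda=\operatorname{Re}\lambda_0+\mathcal O(m^2)$ and

$$|\lambda-\lambda_0|^2=|\lambda-w|^2-2|w|\operatorname{Re}(\lambda-w)+|w|^2=\mathcal O(m^2).$$

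Thus $\ell_L^*=\tilde\ell+\mathcal O(1)$, which is (1.5). Returning to (3.7), we get $m^*\le m+\mathcal O(m^3)$. With Step 1 and (3.3),

$$m^*=m+\mathcal O(m^3)=2\sqrt{2L\operatorname{Re}\ell_L^*}+\mathcal O(L),$$

and (1.6) follows from $\delta_L^*=e^{-m^*}$.

**Step 3: independence of $k_{\max}$.** Let $k_{\max}$ be finite. Since $\ell_L^*$ lies in the closed first quadrant, $c(\ell_L^*,\omega)\ge0$ also for $x>x_{\max}$. For such $x$ and small $L$,

$$\delta_L(\ell_L^*,\omega)\le e^{-3L\tilde x}=e^{-3m/2}<\delta_L^*.$$

Extending $K$ to $[k_{\min},+\infty)$ therefore leaves $h_L(\ell_L^*)$ unchanged, and it cannot decrease $h_L$ elsewhere. So $\ell_L^*$ also solves the problem with $k_{\max}=+\infty$. ∎

The proof of 1.A–1.D is complete. The alternation points were not needed for 1.D, but they can now be read off.

**Proposition 3.4.** *In the setting of 1.D and for small $L$, the set $E(\ell_L^*)$ consists of two alternating points $\omega_1,\omega_2$. As $L\to0$, $\omega_1\to w$ and $x_2\sim\sqrt{2\operatorname{Re}\ell_L^*/L}$. If $\theta_{\min}\le\frac\pi3$, then $\omega_1=\omega_{\min}$.*

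*Proof.* Let $\ell=\ell_L^*$ and $\omega\in E(\ell)$. Then $s\le2c\le2m^*$ and $|\operatorname{Arg}z|\le\theta_{\min}+o(1)$. Hence $|z|=\mathcal O(m)$ and $Lx+s=m+\mathcal O(m^3)$. There are two cases.

- If $z=\omega/\ell$, then $\omega$ is bounded and $2\operatorname{Re}(\omega/\lambda_0)\to1$. By Lemma 3.3, $\omega\to w$.
- If $z=\ell/\omega$, then $x\to\infty$, and $u=x/\tilde x$ satisfies $u+(1+o(1))/u\to2$. So $u\to1$, that is, $x\sim\tilde x\sim\sqrt{2\operatorname{Re}\ell/L}$.

Now $-\frac1m\log\delta_L(\ell,\omega)=\frac1m(Lx+2\operatorname{Re}\operatorname{artanh}z)$. By the power series of $\operatorname{artanh}$, this converges in $C^2$ to $2\operatorname{Re}(\omega/\lambda_0)$ as a function of $x$ near $\operatorname{Re}w$, and to $\frac12(u+1/u)$ as a function of $u$ near $1$. Each limit has positive second derivative, except the first when $\mu=0$, which has positive first derivative. So $E(\ell)$ has at most one point in each region. By (2.3) it has exactly two points, and they alternate.

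Finally, if $\theta_{\min}\le\frac\pi3$, then $\beta_1\le\frac32(\theta_1-\theta_2)<\frac\pi2$ in (3.1). So $\partial_x\log\delta_L(\ell,\omega_1)<0$, which at a maximum point forces $x_1=x_{\min}$. ∎

## References

[1] D. Bennequin, M. J. Gander, and L. Halpern. A homographic best approximation problem with application to optimized Schwarz waveform relaxation. *Math. Comp.*, 78:185–223, 2009.

[2] D. Bennequin, M. J. Gander, L. Gouarin, and L. Halpern. Optimized Schwarz waveform relaxation for advection reaction diffusion equations in two dimensions. *Numer. Math.*, 2016. arXiv:1407.1197.

[3] B. Delourme and L. Halpern. A complex homographic best approximation problem. Application to optimized Robin-Schwarz algorithms, and optimal control problems. Preprint hal-02554807v1, 2020. All comparisons and theorem numbers refer to this version; the 2021 revision was not consulted.

[4] M. J. Gander. Optimized Schwarz methods. *SIAM J. Numer. Anal.*, 44:699–731, 2006.

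[5] A. Hadjidimos and M. Tzoumas. On the optimal complex extrapolation of the complex Cayley transform. *Linear Algebra Appl.*, 430:619–632, 2009.

[6] M.-P. Istace and J.-P. Thiran. On the third and fourth Zolotarev problems in the complex plane. *SIAM J. Numer. Anal.*, 32:249–259, 1995.

[7] A. N. Kolmogorov. A remark on the polynomials of P. L. Chebyshev deviating the least from a given function. *Uspekhi Mat. Nauk*, 3(1):216–221, 1948.

[8] P.-L. Lions. On the Schwarz alternating method. III: a variant for nonoverlapping subdomains. In *Third International Symposium on Domain Decomposition Methods for Partial Differential Equations*. SIAM, 1990.

[9] T. J. Rivlin and H. S. Shapiro. A unified approach to certain problems of approximation and minimization. *J. Soc. Indust. Appl. Math.*, 9:670–699, 1961.
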